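# Compositional neural networks for nonconvex high-dimensional optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grüne, Kleinberg, Kruse & Sperl (arXiv:2511.05339) proved that neural networks (NNs) represent $\varepsilon$-optimal controls without the curse of dimensionality if the problem data are compositional and the cost functional is convex in the control. On star-shaped sets of initial states, and on finite unions of such sets, we replace convexity by a topological condition: near-optimal controls can be chosen continuously under small linear perturbations of the cost. This condition permits exponentially many spurious local minima. As a consequence, every smooth compositional problem on a star-shaped set satisfies the following alternative. Either it is a limit of problems that NNs of any size fail to solve, or it is solved by NNs whose size is polynomial in the problem constants and in the reciprocal of its distance to those problems. Active control constraints are allowed. For convex problems the size bound improves from order $\varepsilon^{-(4r+1)}$ to $\varepsilon^{-(r+1)}$, where $r$ bounds the ratio of input dimension to smoothness of the nodes. We also show that, for NNs with at most exponentially large weights, a unique and Lipschitz continuous optimal control does not suffice unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

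## 1 Introduction

The cost of computing an optimal control on a grid of initial states grows exponentially with the state dimension. For several classes of control problems, neural networks (NNs) provably avoid this curse of dimensionality (COD) (see, e.g., [7, 9, 18]). One structure that makes this possible is compositionality, meaning that the data are assembled from functions of few variables (see, e.g., [10, 13, 16]).

An optimal control need not inherit the compositional structure of the data, so it has to be produced by an algorithm that an NN can emulate. Kang and Gong [10, Theorem 6.2] did this with gradient descent for cost functionals with a positive definite Hessian. Grüne, Kleinberg, Kruse and Sperl [8, Theorem 4.5] extended the result to convex cost functionals, measuring the error by the excess cost (a weak approximation). For nonlinear dynamics, convexity in the control is a severe restriction. It cannot simply be deleted, because an NN is continuous while the optimal control of a nonconvex problem may jump (cf. [20] and Example 2.7).

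In this paper we show that, up to borderline cases, this topological obstruction is the only one on star-shaped sets of initial states. Our contributions are the following.

1. The main result, Theorem 4.7, replaces convexity by the existence of near-optimal controls that depend continuously on a small linear perturbation of the cost. No modulus of continuity is required.
2. Theorem 4.7 contains [8, Theorem 4.5] and lowers its exponent $4r+1$ to $r+1$ (Corollary 4.8).
3. Without any assumption on the shape of the cost, the network size is polynomial in the reciprocal of the $\mathcal C^2$-distance to the nearest problem that has no continuous near-optimal controls (Corollary 4.9).
4. Under a standard complexity hypothesis and a bound on the weights, neither the borderline cases nor arbitrary sets of initial states can be included (Proposition 4.10).

Several ingredients come from earlier work. Emulating gradient steps by difference quotients of an NN is due to [10] and is used in [8]. Following a minimizer along a parameter path is classical [3]. The analysis closest to ours is that of Gargiani et al. [6], who assume a local Polyak–Łojasiewicz inequality. Stored solutions serve as warm starts for convex parametric problems in [14]. Stability under linear perturbations is known to be related to quadratic growth and to hidden convexity [5, 11, 17, 19], and our fixed point argument adapts one from the theory of Chebyshev sets [2, 12]. Measuring difficulty by the distance to ill-posedness is standard in numerical analysis [4]. Finally, it is known that deep NNs can halve the approximation exponent of a node (see, e.g., [13, 23]). We obtain this from the evaluation scheme of Paterson and Stockmeyer [15]. The new point is that the mere existence of continuous near-optimal controls, if it is robust, forces the existence of small NNs.

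Section 2 fixes the framework and recalls the result of [8]. Section 3 introduces the condition that replaces convexity and shows that it is close to necessary. Section 4 contains the approximation results and their limits, and Section 5 gives concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal B_\rho(x)$ for closed balls, $[x,y]$ for line segments, and $\operatorname{conv}$ for the convex hull. The Euclidean projection onto a closed convex set $M$ is $\Pi_M$. The Sobolev space of functions with bounded derivatives up to order $s$ is $W^\infty_s$. The letter $c$ denotes constants that may change from line to line.

## 2 The compositional framework and the role of convexity

### 2.1 Preliminaries on compositional functions and neural networks

**Definition 2.1** (cf. [10] and [8, Section 2.1]). A *compositional function* $h\colon[-R,R]^d\to\mathbb R^{d'}$ is given by a layered directed acyclic graph. The nodes of the first layer carry the input, each other node $v$ is a real function of the values of its $d_v$ predecessors, and the last layer carries the output. The set of non-affine nodes is $\mathcal V_G^h$. Each $v\in\mathcal V_G^h$ belongs to $W^\infty_{m_v}([-R_v,R_v]^{d_v})$ with $m_v\ge1$, and the range of every node lies in the domains of its successors.

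Positive numbers $r^h_{\max},\Lambda^h,L^h_{\max}$ are *features* of $h$ if every $v\in\mathcal V_G^h$ satisfies
$$d_v/m_v\le r^h_{\max},\qquad \max\{R_v^{m_v},1\}\sum_{|\beta|\le m_v}\|D_\beta v\|_\infty\le\Lambda^h,$$
and $L^h_{\max}$ is a Lipschitz constant associated with $v$. The latter means that, if the nodes up to the layer of $v$ are assigned values in their ranges and the later layers are evaluated, then the output is $L^h_{\max}$-Lipschitz in the value of $v$.

**Definition 2.2.** An *NN* consists of an ordered list of neurons. Each neuron applies an activation function $\sigma$ to an affine function of the input and of earlier neurons. The output is an affine function of the input and all neurons, and the *size* is the number of neurons.

As in the constructions of [8, 10], edges may skip layers and affine maps are not counted. Sizes therefore add under composition and parallelization. We assume that $\sigma$ is continuous, and $\mathcal C^2$ near some point $b$ with $\sigma''(b)\neq0$. Every smooth non-polynomial activation function qualifies.

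**Lemma 2.3.** *Let $F$ be composed of affine maps, NNs of total size $s$, and $k$ multiplications of two real numbers. On every compact set, $F$ is a uniform limit of NNs of size at most $s+4k$.*

*Proof of Lemma 2.3.* By Taylor's theorem, $(\sigma(b+ht)+\sigma(b-ht)-2\sigma(b))/(h^2\sigma''(b))\to t^2$ locally uniformly as $h\to0$. Since $4yz=(y+z)^2-(y-z)^2$, a product needs four neurons. Locally uniform convergence of continuous maps is preserved under composition. ∎

The next statement is a version of [10, Theorem 4.10] with deep node networks.

**Proposition 2.4.** *For every compositional function $h$ and every $\delta>0$ there is an NN $h^{\rm NN}$ with $\|h-h^{\rm NN}\|\le\delta$ on $[-R,R]^d$ and*
$$\operatorname{size}(h^{\rm NN})\le c\,|\mathcal V_G^h|\,\big(1+\Lambda^hL^h_{\max}|\mathcal V_G^h|/\delta\big)^{r^h_{\max}/2},$$
*where $c$ depends only on the set of pairs $(d_v,m_v)$.*

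*Proof of Proposition 2.4.* Let $v\in\mathcal V_G^h$ and $j\ge1$. Jackson's theorem (see, e.g., [21, Section 5.3]), rescaled to the domain of $v$, gives a polynomial $P$ of degree less than $j^2$ in each variable with
$$\|v-P\|_\infty\le\tau:=C_{d_v,m_v}\Lambda^hj^{-2m_v}.$$
With $I=\{0,\dots,j-1\}^{d_v}$, write $P(z)=\sum_{a\in I}z^{ja}P_a(z)$, where each $P_a$ is a linear combination of the monomials $z^b$, $b\in I$. Each $z^b$ and each $z^{ja}$ arises from previously computed monomials by at most one multiplication. Hence $P$ needs at most $3j^{d_v}$ multiplications, and Lemma 2.3 gives an NN of size at most $12j^{d_v}$ within $2\tau$ of $v$.

If the range of $v$ has length $2w$, contract the output of this NN towards the midpoint of that range by the factor $w/(w+2\tau)$. The error is then at most $4\tau$, and the values lie in the range of $v$.

Choose $j$ minimal with $4\tau\le\delta/(L^h_{\max}|\mathcal V_G^h|)$, and replace the nodes one at a time in the order of their layers. All node values stay in their ranges, and each replacement changes the output by at most $\delta/|\mathcal V_G^h|$. Adding the sizes gives the claim. ∎

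### 2.2 Optimal control with compositional data

We first describe a parametric minimization problem and then specialize it to optimal control.

**Setting 2.5.** Let $\Omega\subseteq X\subset\mathbb R^n$ be compact. Let $\mathcal U\subset\mathbb R^m$ be a Cartesian product of Euclidean balls with a common positive radius, for instance a ball or a cube, and let $\varrho=\operatorname{diam}\mathcal U$. Let $J\colon X\times\mathcal U\to\mathbb R$ be differentiable in $U$. Let $L_0\ge0$ and $L\ge1$ satisfy for all $x,y\in X$ and $U,W\in\mathcal U$ that
$$\operatorname{diam}(X)\,|J(x,U)-J(y,U)|\le L_0\|x-y\|,$$
$$\varrho\|\nabla_UJ(x,U)\|\le L,\qquad \varrho^2\|\nabla_UJ(x,U)-\nabla_UJ(x,W)\|\le L\|U-W\|.$$
The weak error and the set of $\eta$-optimal controls are
$$e(x,U)=J(x,U)-\min_{W\in\mathcal U}J(x,W),\qquad S_\eta(x)=\{U\in\mathcal U: e(x,U)\le\eta\}.$$

**Setting 2.6.** Assume Setting 2.5 with $m=qN$ and $\mathcal U\subseteq[-R,R]^{qN}$, where $R\ge1$. Let $f\colon[-R,R]^{n+q}\to\mathbb R^n$ and $g\colon[-R,R]^n\to\mathbb R$ be compositional functions with Lipschitz constants $L^f$ and $L^g$. For all $x\in X$ and $U=(u_0,\dots,u_{N-1})\in\mathcal U$, assume that the states $x_0=x$, $x_{k+1}=f(x_k,u_k)$, $k<N$, lie in $[-R/2,R/2]^n$ and that $J(x,U)=g(x_N)$. Put
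$$r=\max\{r^f_{\max},r^g_{\max}\},\qquad \Sigma=\max\{1,L^g\}\sum_{k=0}^{N-1}(L^f)^k,$$
$$\mathfrak C=1+2\Sigma\Lambda^fL^f_{\max}|\mathcal V_G^f|+2\Lambda^gL^g_{\max}|\mathcal V_G^g|,\qquad \mathfrak V=1+N|\mathcal V_G^f|+|\mathcal V_G^g|.$$

Stage costs can be included by one additional state coordinate [8, Remark 3.4].

In [8, Theorem 4.5] the nodes are $\mathcal C^2$, the cost $J(x,\cdot)$ is convex on a convex set containing a ball $\mathcal B_{3\gamma}(U_0)$, and for every $x\in\Omega$ there is a minimizer in $\mathcal B_\gamma(U_0)$. The conclusion is that weak error $\varepsilon$ is attained on $\Omega$ by an NN of size at most
$$C\,\mathfrak V\,\mathfrak C^{r}(qN)^{r+1}\varepsilon^{-(4r+1)}.\tag{2.1}$$
Here $C$ depends on $r$ and the pairs $(d_v,m_v)$, and polynomially on $\gamma$ and on bounds $L_1,L_2$ for the first two derivatives of $J$ in $U$. The bound on the states is stated there for $k<N$, but its proof uses it for $x_N$ as well.

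Some substitute for convexity is needed, as the following example shows.

**Example 2.7.** Let $J(x,u)=(u^2-1)^2+xu$ on $[-1,1]\times[-2,2]$. Then $e(x,0)\ge1$ for all $x$. Moreover, $e(1,u)\ge1$ for $u\ge0$, and $e(-1,u)\ge1$ for $u\le0$. A control with weak error less than $1$ therefore changes sign without vanishing. It is discontinuous, so it is not an NN.

The definitions below are invariant under translating and rescaling $U$, and these operations cost no neurons. In proofs concerning Setting 2.5 we therefore assume that $\mathcal U$ is centered at $0$ and that $\varrho=1$. The common radius $\rho$ of the factors of $\mathcal U$ then satisfies
$$\rho\ge\frac1{2\sqrt m},\qquad \mathcal B_\rho(0)\subseteq\mathcal U\subseteq\mathcal B_{1/2}(0),\qquad\text{and we have } e\le L.\tag{2.2}$$

## 3 Replacing convexity by continuous selections

Throughout this section we assume Setting 2.5.

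### 3.1 Selectable cost functionals

**Definition 3.1.** For $p\in\mathbb R^m$ let $J_p(x,U)=J(x,U)-p^\top U/\varrho$. Given $\Delta>0$, we call $J$ *$\Delta$-selectable on $\Omega$* if for every $x\in\Omega$ and $\tau>0$ there is a continuous map $W\colon\mathcal B_\Delta(0)\to\mathcal U$ with
$$J_p(x,W(p))\le\min_{U\in\mathcal U}J_p(x,U)+\tau\qquad\text{for all }p\in\mathcal B_\Delta(0).$$

One may read $p$ as a small price on the control and regard it as part of the initial state. If NNs of any size solve this enlarged problem to every accuracy, then $J$ is $\Delta$-selectable. The next result gives two more explicit criteria.

**Proposition 3.2.** *The functional $J$ is $\Delta$-selectable on $\Omega$ if for every $x\in\Omega$ one of the following holds.*

*(i) For every $p\in\mathcal B_\Delta(0)$, the set $M(p)$ of minimizers of $J_p(x,\cdot)$ is convex, for instance a single point.*

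*(ii) The function $J(x,\cdot)$ is convex on a convex subset of $\mathcal U$ that contains $S_\Delta(x)$.*

*Proof of Proposition 3.2.* Comparing $W\in M(p)$ with $U^*\in S_0(x)$ gives $e(x,W)\le p^\top(W-U^*)\le\Delta$. Under (ii), $M(p)$ is thus the set of minimizers of a convex function on a convex set. So (ii) implies (i).

Assume (i) and fix $\tau>0$. We claim that there is $\lambda>0$ such that, for every $p$, all points of $\operatorname{conv}\bigcup_{\|p'-p\|<\lambda}M(p')$ are $\tau$-optimal for $J_p(x,\cdot)$. Otherwise there are counterexamples $(\lambda_k,p_k,U_k)\to(0,p,U)$. The map $M$ has a compact graph. Hence, for every $\beta>0$, we have $M(p')\subseteq M(p)+\mathcal B_\beta(0)$ for all $p'$ near $p$. The right-hand side is convex, so it contains $U_k$ for large $k$. Thus $U\in M(p)$, and by continuity $U_k$ is $\tau$-optimal for $J_{p_k}(x,\cdot)$ for large $k$. This contradiction proves the claim.

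Cover $\mathcal B_\Delta(0)$ by finitely many open balls of radius $\lambda$ with centers $p_i\in\mathcal B_\Delta(0)$. Take a subordinate partition of unity $(\chi_i)$ and points $U_i\in M(p_i)$. Then $W=\sum_i\chi_iU_i$ has the required property. ∎

In particular, a convex cost is $\Delta$-selectable for every $\Delta$. For fixed $\Delta$ the condition is much weaker than convexity.

**Example 3.3.** Let $\mathcal U=[-3,3]^n$ and $\phi(t)=4t^2+4-4\cos(2\pi t)$. Consider one step of the system $x^+=a(x)+u$ with cost
$$J(x,u)=\ell(x,u)+\sum_{i=1}^n\phi(a_i(x)+u_i).$$
Here $a$ and $\ell$ are smooth, $a(x)\in[-1,1]^n$, $0\le\ell\le1$, and $\ell$ is convex in $u$. The function $\phi$ is nonnegative, convex on $[-\frac14,\frac14]$, and larger than $2$ elsewhere. Since $J(x,-a(x))\le1$, we get $S_1(x)\subseteq-a(x)+[-\frac14,\frac14]^n$. So $J$ is $1$-selectable in every dimension.

On the other hand, $\phi$ takes the values $0,9,4,17$ at $|t|=0,\frac12,1,\frac32$. For each $k\in\{-1,0,1\}^n$, the minimum of $J(x,\cdot)$ over $k-a(x)+[-\frac12,\frac12]^n$ is therefore attained in the interior of this cube. Hence $J(x,\cdot)$ has at least $3^n-1$ local minimizers that are not global.

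### 3.2 The distance to non-representable problems

**Definition 3.4.** A continuous function $G\colon\Omega\times\mathcal U\to\mathbb R$ is *representable* if for every $\varepsilon>0$ there is a continuous $U\colon\Omega\to\mathcal U$ with $G(x,U(x))\le\min G(x,\cdot)+\varepsilon$ for all $x\in\Omega$. For $E\in\mathcal C^\infty(\mathbb R^n\times\mathbb R^m)$, let $\|E\|_{\mathcal C^2}$ be the maximum over $\Omega\times\mathcal U$ of $|E|$ and of the norms of the gradient and Hessian of $E$ in the variables $(x,U/\varrho)$. Define
$$\Delta^*=\inf\{\|E\|_{\mathcal C^2}: J+E\text{ is not representable}\}.$$

For a non-representable cost, the conclusion of [8, Theorem 4.5] is false even without a size bound. So $\Delta^*>0$ is necessary for that conclusion to survive small smooth perturbations of the cost.

We have $\Delta^*>0$, for example, if $J$ is $\mathcal C^2$ and every $x\in\Omega$ has a unique optimal control $U^*(x)$ at which $D_U^2J$ is positive definite. Indeed, by compactness $J(x,\cdot)$ is uniformly strongly convex on a ball of fixed radius around $U^*(x)$, and $e$ is bounded away from zero outside this ball. For small $\|E\|_{\mathcal C^2}$ the perturbed minimizers are therefore unique, and hence continuous in $x$.

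**Proposition 3.5.** *Assume that every point of $\Omega$ lies on a nondegenerate segment in $\Omega$, and let $0<\Delta<\Delta^*$. Then $J$ is $\Delta$-selectable on $\Omega$. Moreover, every $x\in\Omega$ has a unique optimal control $U^*(x)$, and*
$$e(x,U)\ge\frac{\Delta}{2\varrho^2}\|U-U^*(x)\|^2\qquad\text{for all }U\in\mathcal U.\tag{3.1}$$

*Proof of Proposition 3.5.* We first show that $J(x_0,\cdot)+E$ has a unique minimizer for every $x_0\in\Omega$ and every smooth $E=E(U)$ with $\|E\|_{\mathcal C^2}\le\Delta$. Suppose that $U_1\ne U_2$ are minimizers. Add a small positive multiple of $\|U-U_1\|^2\|U-U_2\|^2$ to $J+E$. This gives a function $G$ with $\|G-J\|_{\mathcal C^2}<\Delta^*$ such that $G(x_0,\cdot)$ has exactly these two minimizers.

Let $N_1,N_2$ be disjoint compact neighborhoods of $U_1,U_2$ in $\mathcal U$. There is $\beta>0$ such that $G(x,U)\ge\min G(x,\cdot)+\beta$ for all $U\notin N_1\cup N_2$ and all $x\in\Omega$ near $x_0$. The function $d(x)=\min_{N_1}G(x,\cdot)-\min_{N_2}G(x,\cdot)$ is continuous and vanishes at $x_0$.

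Take $x_1\neq x_0$ close to $x_0$ with $[x_0,x_1]\subseteq\Omega$. If $d(x_1)\ne0$, let $a\equiv-d(x_1)/2$. Otherwise let $a$ be affine with $a(x_0)a(x_1)<0$. In both cases $d+a$ has strictly opposite signs at $x_0$ and $x_1$, and the coefficients of $a$ can be made arbitrarily small. Let $\chi$ be a fixed smooth function equal to $1$ on $N_1$ and to $0$ on $N_2$. We can then arrange that $\tilde G=G+a(x)\chi(U)$ satisfies $\|\tilde G-J\|_{\mathcal C^2}<\Delta^*$ and $|\tilde G-G|\le\beta/4$. For small $\varepsilon$, an $\varepsilon$-optimal control for $\tilde G$ maps $[x_0,x_1]$ into $N_1\cup N_2$ and maps the endpoints into different sets. It cannot be continuous, which contradicts the definition of $\Delta^*$.

Taking $E(U)=-p^\top U$ and applying Proposition 3.2(i) proves selectability and the uniqueness of $U^*=U^*(x)$.

To prove (3.1), let $U\ne U^*$, $\nu=(U-U^*)/\|U-U^*\|$ and $\lambda>0$. Choose a smooth function $\psi$ that vanishes on $(-\infty,\lambda]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[2\lambda,\infty)$. Then $E(W)=\psi(\nu^\top(W-U^*))$ satisfies $\|E\|_{\mathcal C^2}\le1$. For $s\in[0,\Delta]$, the minimizer $W_s$ of $J(x,\cdot)-sE$ is unique and hence continuous in $s$. If $\nu^\top(W_s-U^*)\le\lambda$, then $E(W_s)=E(U^*)=0$, which forces $W_s=U^*$. Since $W_0=U^*$, continuity yields $W_\Delta=U^*$. Thus $e(x,U)\ge\Delta\,\psi(\|U-U^*\|)$, and letting $\lambda\to0$ gives (3.1). ∎

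## 4 Weak approximations for nonconvex problems

The results of this section rest on the following hypothesis.

**Assumption 4.1.** In Setting 2.5, one of the following holds.

(a) The functional $J$ is $\Delta$-selectable on $\Omega=\Omega_1\cup\dots\cup\Omega_K$, each $\Omega_i$ is star-shaped with respect to a point $\bar x_i$, and $[\bar x_i,x]\subseteq X$ for all $i$ and all $x\in\Omega$.

(b) The function $J(x,\cdot)$ is convex for all $x\in\Omega$. In this case we set $K=0$ and $\Delta=3L$.

Furthermore, $\mu\in[0,L]$ satisfies $\varrho^2e(x,U)\ge\mu\operatorname{dist}(U,S_0(x))^2$ on $\Omega\times\mathcal U$.

The choice $\mu=0$ is always possible, and a positive $\mu$ only improves the rate. For star-shaped $\Omega$ one can take $K=1$ and $X=\Omega$. We abbreviate
$$\eta_0=\min\Big\{L,\frac{\Delta^2}{8L}\Big\},\qquad \mu_\eta=\max\{\eta,\mu\},\qquad \omega(\eta)=\frac{\eta\,\mu_\eta}{24L}.$$

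### 4.1 Weak error estimates for projected gradient steps

The first lemma is the core of the argument. It turns the qualitative Definition 3.1 into a quantitative descent estimate.

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $x\in\Omega$, $0<\eta\le\eta_0$ and $U\in\operatorname{conv}S_\eta(x)$. Then there is $W\in\mathcal U$ with*
$$e(x,W)+2L\varrho^{-2}\|W-U\|^2\le\eta-2\omega(\eta).$$

*Proof of Lemma 4.2.* Write $U=\sum_i\lambda_iU_i$ as a convex combination of points $U_i\in S_\eta(x)$. Let $U_i^*\in S_0(x)$ be nearest to $U_i$, and put $\bar U=\sum_i\lambda_iU_i^*$. Since $\|U_i-U_i^*\|\le1$ and $\mu\|U_i-U_i^*\|^2\le\eta$, we have $\|\bar U-U\|^2\le\eta/\mu_\eta$.

Let $W(\cdot)$ be the map from Definition 3.1 for $\tau=\omega(\eta)\le\eta$. In case (b) it exists by Proposition 3.2. Brouwer's fixed point theorem gives $p\in\mathcal B_\Delta(0)$ with
$$p=\Pi_{\mathcal B_\Delta(0)}\big(4L(U-W(p))\big).$$
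Put $W=W(p)$. By definition, $e(x,W)+p^\top(Z-W)\le e(x,Z)+\tau$ for all $Z\in\mathcal U$. Averaging over $Z=U_i$ and over $Z=U_i^*$ yields
$$e(x,W)+p^\top(U-W)\le\eta+\tau,\qquad e(x,W)+p^\top(\bar U-W)\le\tau.\tag{4.1}$$
If $4L\|U-W\|>\Delta$, then $p^\top(U-W)=\Delta\|U-W\|>\Delta^2/(4L)\ge2\eta$, contrary to the first inequality. Hence $p=4L(U-W)$.

Let $t=\mu_\eta/(4L)\in(0,1)$. Combining the two inequalities in (4.1) with weights $1-t$ and $t$, and then applying Young's inequality, we obtain
$$\begin{aligned}e(x,W)+4L\|U-W\|^2&\le(1-t)\eta+\tau+4Lt\|U-W\|\,\|\bar U-U\|\\&\le(1-t)\eta+\tau+2L\|U-W\|^2+2Lt^2\eta/\mu_\eta.\end{aligned}$$
The claim follows from $t\eta-2Lt^2\eta/\mu_\eta=3\omega(\eta)$. ∎

An inexact gradient step is almost as good as the point $W$, so the network never has to compute $W$.

**Lemma 4.3.** *Assume Setting 2.5 with $\varrho=1$. Let $x\in X$, $U,U^+\in\mathcal U$ and $G\in\mathbb R^m$ satisfy $\|G-\nabla_UJ(x,U)\|\le\theta$ and $\|U^+-\Pi_{\mathcal U}(U-\frac{G}{2L})\|\le\zeta$. Then for all $W\in\mathcal U$*
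$$J(x,U^+)\le J(x,W)+2L\|W-U\|^2+\theta^2/L+L\zeta.$$

*Proof of Lemma 4.3.* Taylor's theorem and the inequality $\theta s\le Ls^2/2+\theta^2/(2L)$ give
$$|J(x,Z)-J(x,U)-G^\top(Z-U)|\le L\|Z-U\|^2+\frac{\theta^2}{2L},\qquad Z\in\mathcal U.$$
The point $Z'=\Pi_{\mathcal U}(U-\frac G{2L})$ minimizes $Q(Z)=G^\top(Z-U)+L\|Z-U\|^2$ over $\mathcal U$. Therefore
$$J(x,Z')\le J(x,U)+Q(W)+\frac{\theta^2}{2L}\le J(x,W)+2L\|W-U\|^2+\frac{\theta^2}L.$$
Finally, $J(x,U^+)\le J(x,Z')+L\zeta$. ∎

### 4.2 Neural network approximations of optimizers in nonconvex minimization problems

The next lemma keeps the iterates exactly admissible.

**Lemma 4.4.** *Let $k\in\mathbb N$, $B\ge1$ and $\zeta\in(0,1]$. There is an NN of size at most $c\,(k+\log(2B/\zeta))$, with $c$ absolute, that maps $\mathcal B_B(0)\subset\mathbb R^k$ into $\mathcal B_1(0)$ and differs there from $\Pi_{\mathcal B_1(0)}$ by at most $\zeta$.*

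*Proof of Lemma 4.4.* Let $\tau=\zeta/5$. For $a\in[a_0,a_1]\subset(0,\infty)$ consider Newton's iteration $y_0=a_1^{-1/2}$, $y_{j+1}=y_j(3-ay_j^2)/2$. The numbers $t_j=y_j\sqrt a$ stay in $(0,1]$, and
$$\frac{1-t_{j+1}}{t_{j+1}}=\frac{2-t_j-t_j^2}{3-t_j^2}\cdot\frac{1-t_j}{t_j}\le\frac23\cdot\frac{1-t_j}{t_j}.$$
So $c\log(a_1/(a_0\tau))$ multiplications produce a number $y$ with $y\sqrt a\in[1-\tau,1]$.

For $w\in\mathcal B_B(0)$ let $s=\|w\|^2$ and $M=\max\{1,s\}=(1+s+|s-1|)/2$, so that $\Pi_{\mathcal B_1(0)}(w)=w/\sqrt M$. Apply the iteration to $a=(s-1)^2+\tau^2\in[\tau^2,2B^4]$. This gives $(1-\tau)|s-1|\le ay\le|s-1|+\tau$. Hence $a'=(1+s+ay)/2$ satisfies $|a'-M|\le\tau M/2$.

Applying the iteration to $a'\in[1/2,2B^2]$ gives $y'$ with $y'\sqrt M\in[1-2\tau,1+\tau]$. Thus $(1-2\tau)y'w=\lambda\,\Pi_{\mathcal B_1(0)}(w)$ with $\lambda\in[1-4\tau,1-\tau]$. This polynomial map uses at most $2k+c\log(2B/\zeta)$ multiplications. Approximate it within $\tau$ by Lemma 2.3. ∎

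We now prove a nonconvex counterpart of [8, Theorem 4.3]. It converts any approximation rate for $J$ into one for the optimizer.

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $A\ge1$ and $\alpha>0$. Suppose that for every $\delta\in(0,1]$ there is an NN $J^{\rm NN}_\delta$ of size at most $A\delta^{-\alpha}$ with $|J-J^{\rm NN}_\delta|\le\delta$ on $X\times\mathcal U$. Then for every $\varepsilon\in(0,1)$ there is an NN $U^{\rm NN}_\varepsilon$ with $U^{\rm NN}_\varepsilon(x)\in S_\varepsilon(x)$ for all $x\in\Omega$ and*
$$\operatorname{size}(U^{\rm NN}_\varepsilon)\le cAm^{1+\alpha}\left[K\Big(1+\frac{L_0}L\Big)\Big(1+\frac L\Delta\Big)^{4\alpha+4}+\Big(\frac L{\mu_\varepsilon}\Big)^{1+\alpha}\Big(\frac L\varepsilon\Big)^{\alpha}\right],\tag{4.2}$$
*where $c$ depends only on $\alpha$.*

The network stores one optimal control for each center $\bar x_i$ and carries it along the segment to $x$. It then merges the $K$ candidates and refines the result.

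*Proof of Theorem 4.5.* For $\eta\in(0,\eta_0]$ put $\kappa(\eta)=L/\omega(\eta)\ge24$.

*Step 1: one gradient step.* Fix $\eta\in(0,\eta_0]$, write $\kappa=\kappa(\eta)$, and set
$$h=(8m\kappa)^{-1/2},\qquad\delta=h^2/4,\qquad\zeta=1/(2\kappa).$$
By (2.2) we have $h\le\rho$. For $U\in\mathcal U$ let $U'=(1-h/\rho)U$, and let $b_1,\dots,b_m$ be the standard basis. Then $\|U'-U\|\le h\sqrt m$. The points $U'$ and $U'+hb_j$ lie in $\mathcal U$, being convex combinations of $U$ and a point of $\mathcal B_\rho(0)$. For $x\in X$ define $G\in\mathbb R^m$ by
$$G_j=\big(J^{\rm NN}_\delta(x,U'+hb_j)-J^{\rm NN}_\delta(x,U')\big)/h.$$
Since $L\ge1$,
$$\|G-\nabla_UJ(x,U)\|\le Lh\sqrt m+\sqrt m\,(Lh/2+2\delta/h)\le2Lh\sqrt m=:\theta.$$
We have $\theta^2/L=L\zeta=\omega(\eta)/2$. Moreover $\theta\le L$, so $\|U-\frac G{2L}\|\le2$.

Apply Lemma 4.4 with $B=2/\rho$ to each factor of $\mathcal U$. After rescaling by $\rho$, we get an NN $\Pi^{\rm NN}$ of size at most $cm\log(m\kappa)$ that maps $\mathcal B_2(0)$ into $\mathcal U$ and is within $\zeta$ of $\Pi_{\mathcal U}$ there. The NN $\Psi_\eta(x,U)=\Pi^{\rm NN}(U-\frac G{2L})$ maps $X\times\mathcal U$ into $\mathcal U$, and
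$$\operatorname{size}(\Psi_\eta)\le(m+1)A(32m\kappa)^\alpha+cm\log(m\kappa)\le cAm^{1+\alpha}\kappa(\eta)^\alpha.\tag{4.3}$$
Since $\omega$ is increasing, Lemmas 4.2 and 4.3 show for all $x\in\Omega$ and $\eta'\in[\eta,\eta_0]$ that
$$U\in\operatorname{conv}S_{\eta'}(x)\quad\Longrightarrow\quad e(x,\Psi_\eta(x,U))\le\eta'-\omega(\eta).\tag{4.4}$$

*Step 2: halving the error.* For $\eta\le\eta_0/2$, let $H_\eta(x,\cdot)$ be the $\lceil\eta/\omega(\eta)\rceil$-fold iterate of $\Psi_\eta(x,\cdot)$. Apply (4.4) with $\eta'=2\eta,\,2\eta-\omega(\eta),\dots$ in turn. This shows that $H_\eta(x,\cdot)$ maps $\operatorname{conv}S_{2\eta}(x)$ into $S_\eta(x)$ for all $x\in\Omega$. By (4.3),
$$\operatorname{size}(H_\eta)\le cAm^{1+\alpha}(L/\mu_\eta)^{1+\alpha}(L/\eta)^\alpha\le cAm^{1+\alpha}\kappa(\eta)^{1+\alpha}.\tag{4.5}$$

Steps 3 and 4 are needed only in case (a). In both we use $\eta_1=\eta_0/4$.

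*Step 3: continuation.* Let $T=\max\{1,\lceil2L_0/\omega(\eta_1)\rceil\}$. For $i\le K$ fix $U_0\in S_0(\bar x_i)$ and define
$$y_j=\bar x_i+\tfrac jT(x-\bar x_i),\qquad U_{j+1}=\Psi_{\eta_1}(y_j,U_j),\qquad C_i(x)=U_T.$$
The points $y_j$ are affine in $x$, so $C_i$ is an NN. For every $x\in\Omega$ they lie in $X$, and hence $C_i(x)\in\mathcal U$.

If $x\in\Omega_i$, then $y_j\in\Omega$ for all $j$. Furthermore, $|e(y_{j+1},U)-e(y_j,U)|\le2L_0/T\le\omega(\eta_1)$ for all $U\in\mathcal U$. By (4.4), $U_j\in S_{\eta_1}(y_j)$ therefore implies $U_{j+1}\in S_{\eta_1}(y_{j+1})$. Hence $C_i(x)\in S_{\eta_1}(x)$ for $x\in\Omega_i$. By (4.3),
$$\operatorname{size}(C_i)\le cAm^{1+\alpha}(1+L_0/L)\,\kappa(\eta_1)^{1+\alpha}.$$

*Step 4: merging two candidates.* Let $\beta=\eta_1/L\le1/4$. For $x\in\Omega$ and $U,V\in\mathcal U$ put
$$s=\frac{J^{\rm NN}_{\beta/2}(x,U)-J^{\rm NN}_{\beta/2}(x,V)}{\eta_1},\qquad\lambda=\Pi_{[0,1]}(s),\qquad\hat U=(1-\lambda)U+\lambda V.$$
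Then $|e(x,U)-e(x,V)-\eta_1s|\le\eta_1$ and $|s|\le2/\beta$. Suppose that at least one of $U,V$ lies in $S_{\eta_1}(x)$. If $\lambda>0$, then $e(x,V)\le e(x,U)+\eta_1$, so $e(x,V)\le2\eta_1$. If $\lambda<1$, then $e(x,U)\le e(x,V)+2\eta_1$, so $e(x,U)\le3\eta_1$. Consequently $\hat U\in\operatorname{conv}S_{3\eta_1}(x)$.

Lemma 4.4, applied to $2s-1$ with $k=1$ and $B=5/\beta$, computes $\lambda$ within $\beta\rho/2$. With $m$ further multiplications, Lemma 2.3 gives an NN $\tilde U(x,U,V)$ that is within $\beta\rho$ of $(1-\beta)\hat U$ on $\Omega\times\mathcal U\times\mathcal U$. Thus $\tilde U=(1-\beta)\hat U+\beta Z$ with $Z\in\mathcal B_\rho(0)\subseteq\mathcal U$, and $\tilde U$ is always admissible. The affine map $W\mapsto(1-\beta)W+\beta Z$ raises the cost by at most $L\beta=\eta_1$. So $\tilde U\in\operatorname{conv}S_{4\eta_1}(x)$ whenever $U$ or $V$ lies in $S_{\eta_1}(x)$.

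Compose $\tilde U$ with $H_{2\eta_1}$ and then with $H_{\eta_1}$. The resulting NN takes values in $\mathcal U$, and in $S_{\eta_1}(x)$ if one of the two candidates lies there. By (4.5) and $1/\beta\le\kappa(\eta_1)$, its size is at most $cAm^{1+\alpha}\kappa(\eta_1)^{1+\alpha}$.

Merging $C_1(x),\dots,C_K(x)$ successively yields an NN with values in $S_{\eta_1}(x)$ for all $x\in\Omega$. Since $\kappa(\eta_1)\le24(L/\eta_1)^2\le c(1+L/\Delta)^4$, its size is bounded by the first term in (4.2).

*Step 5: refinement.* We now have an NN with values in $S_{\eta_0}(x)$ on $\Omega$. In case (b) we have $\eta_0=L$, so by (2.2) any constant admissible control is such an NN. If $\eta_0\le\varepsilon$, we are done. Otherwise append $H_\eta$ for $\eta=\eta_0/2,\eta_0/4,\dots$, stopping at the first $\eta\le\varepsilon$. All these levels exceed $\varepsilon/2$, so $\mu_\eta\ge\mu_\varepsilon/2$. The first bound in (4.5) then sums geometrically to the second term in (4.2). ∎

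**Remark 4.6.** The proof uses only levels $\eta\ge\min\{\varepsilon,\eta_0\}/4$. For a given $\varepsilon$ it therefore suffices that Definition 3.1 holds for the single accuracy $\tau=\min\{\varepsilon,\eta_0\}^2/(384L)$.

### 4.3 Neural network approximations of optimal controls in nonconvex problems

Combining Theorem 4.5 with the compositional structure of the data gives the main result.

**Theorem 4.7.** *Assume Setting 2.6 and Assumption 4.1. Then for every $\varepsilon\in(0,1)$ there is an NN $U^{\rm NN}_\varepsilon$ that maps $\Omega$ into $\mathcal U$ and satisfies*
$$J(x,U^{\rm NN}_\varepsilon(x))-\min_{U\in\mathcal U}J(x,U)\le\varepsilon\qquad\text{for all }x\in\Omega.$$
*Its size is at most*
$$c\,\mathfrak V\,\mathfrak C^{r/2}(qN)^{1+r/2}\left[K\Big(1+\frac{L_0}L\Big)\Big(1+\frac L\Delta\Big)^{2r+4}+\Big(\frac L{\max\{\varepsilon,\mu\}}\Big)^{1+r/2}\Big(\frac L\varepsilon\Big)^{r/2}\right],$$
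*where $c$ depends only on $r$ and on the set of pairs $(d_v,m_v)$ occurring in $f$ and $g$.*

*Proof of Theorem 4.7.* Let $\delta\in(0,1]$. Proposition 2.4 gives NNs $f^{\rm NN}$ and $g^{\rm NN}$ with errors $\delta/(2\Sigma)$ and $\delta/2$. For $(x,U)\in X\times\mathcal U$ put $\tilde x_0=x$ and $\tilde x_{k+1}=f^{\rm NN}(\tilde x_k,u_k)$. By induction on $k\le N$,
$$\|\tilde x_k-x_k\|\le\frac\delta{2\Sigma}\sum_{j<k}(L^f)^j\le\frac{\delta}{2\max\{1,L^g\}}\le\frac R2.$$
At each step this bound keeps $\tilde x_k$ in $[-R,R]^n$, where the approximations are valid. Hence $J^{\rm NN}_\delta(x,U)=g^{\rm NN}(\tilde x_N)$ is within $\delta$ of $J$, and its size is at most $c\,\mathfrak V(\mathfrak C/\delta)^{r/2}$. Apply Theorem 4.5 with $m=qN$, $\alpha=r/2$ and $A=c\,\mathfrak V\mathfrak C^{r/2}$. ∎

Nonconvexity thus contributes only an additive term that is independent of $\varepsilon$. The state dimension enters only through the listed constants, so the COD is absent whenever these and $1/\Delta$ grow polynomially and $c$ and $r$ stay bounded. For $K>1$ the optimal control may follow different branches on different pieces of $\Omega$. For instance, Proposition 3.2(i) covers Example 2.7 on $[-1,-a]\cup[a,1]$ with $K=2$ and any $\Delta<4a$.

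**Corollary 4.8.** *Under the hypotheses of [8, Theorem 4.5], the bound (2.1) can be replaced by*
$$c\,\mathfrak V\,\mathfrak C^{r/2}(qN)^{1+r/2}(L/\varepsilon)^{r+1},\qquad L=\max\{1,2\gamma L_1,4\gamma^2L_2\}.$$

*Proof of Corollary 4.8.* Restricting the controls to $\mathcal U=\mathcal B_\gamma(U_0)$ does not change the optimal value. Apply Theorem 4.7 in case (b) with $X=\Omega$ and $\mu=0$. ∎

This gain has two sources. By (4.4), errors do not accumulate over the iterations, so $J$ is needed only to an accuracy of order $\varepsilon^2$ instead of $\varepsilon^4$. With the shallow node networks of [8], this alone gives the exponent $2r+1$. Proposition 2.4 accounts for the rest.

**Corollary 4.9.** *Assume Setting 2.6, where $X=\Omega$ is star-shaped and has more than one point. Then one of the following holds.*

*(i) There are smooth $E$ with arbitrarily small $\|E\|_{\mathcal C^2}$ such that, for some $\varepsilon>0$ depending on $E$, no NN of any size is $\varepsilon$-optimal for $J+E$ on $\Omega$.*

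*(ii) The number $\Delta=\min\{\Delta^*/2,L\}$ is positive, and for every $\varepsilon\in(0,1)$ there is an NN of size at most*
$$c\,\mathfrak V\,\mathfrak C^{r/2}(qN)^{1+r/2}\left[\Big(1+\frac{L_0}L\Big)\Big(\frac L\Delta\Big)^{2r+4}+\Big(\frac L\Delta\Big)^{1+r/2}\Big(\frac L\varepsilon\Big)^{r/2}\right]$$
*with $U^{\rm NN}_\varepsilon(x)\in S_\varepsilon(x)$ and $\|U^{\rm NN}_\varepsilon(x)-U^*(x)\|\le\varrho\sqrt{2\varepsilon/\Delta}$ for all $x\in\Omega$.*

*Proof of Corollary 4.9.* If $\Delta^*=0$, then (i) holds because NNs are continuous. Otherwise Proposition 3.5 gives Assumption 4.1(a) with $K=1$ and $\mu=\Delta/2$. Then (ii) follows from Theorem 4.7 and (3.1). ∎

In case (ii) the optimal control itself is approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-r})$ neurons. For comparison, [8, Corollary 3.7] has the exponent $8r+1$ for strictly convex problems with linear dynamics.

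### 4.4 Limits of the approximation result

It is natural to ask whether uniqueness and continuity of the unperturbed optimal control would suffice, and whether the condition on the shape of $\Omega$ can be dropped. A single family of problems gives conditional negative answers to both questions.

In this subsection $\sigma$ is Lipschitz continuous and computable in polynomial time, as $\tanh$ is. We call a sequence of NNs indexed by $q$ *efficient* if the sizes are at most $\operatorname{poly}(q)$ and all weights and biases are at most $2^{\operatorname{poly}(q)}$ in modulus.

Let $\mathcal A_q$ be the set of pairs $(M,b)\in\{-2,\dots,2\}^{q\times q}\times\{-2,\dots,2\}^q$ for which $Mv=b$ has exactly one solution $v\in\{0,1\}^q$. For $x=(t,Y,z)\in X=[-2,2]^{1+q^2+q}$ and $u\in\mathcal U=[-2,2]^q$ define
$$J_q(x,u)=\sum_{i=1}^qu_i^2(u_i-t)^2+\|Yu-tz\|^2,$$
$$\Omega_q'=\{(1,M,b):(M,b)\in\mathcal A_q\},\qquad\Omega_q=\{tx:t\in[0,1],\ x\in\Omega'_q\}.$$
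This fits Setting 2.6 with $N=1$ and $r=1$. Linear dynamics copy $u$ into $q$ additional state coordinates, and $g$ consists of a fixed number of layers of affine nodes and products. The constants $\mathfrak V,\mathfrak C,L_0,L$ are polynomial in $q$.

**Proposition 4.10.** *Let $\varepsilon_q=(20q)^{-2}$.*

*(i) On the star-shaped set $\Omega_q$, the optimal control is unique and $4\sqrt q$-Lipschitz.*

*(ii) On $\Omega'_q$, the functional $J_q$ is $\varepsilon_q$-selectable.*

*(iii) If an efficient sequence of NNs attains weak error $\varepsilon_q$ on $\Omega_q$ or on $\Omega_q'$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof of Proposition 4.10.* At $x=t(1,M,b)$, the only zero of $J_q(x,\cdot)\ge0$ is $tv$. Let $x'=t'(1,M',b')$ have the optimal control $t'v'$. If $v\ne v'$, then $(M,b)$ and $(M',b')$ have corresponding entries $a\ne a'$, and
$$t'\le t'|a-a'|\le2|t-t'|+|ta-t'a'|\le3\|x-x'\|.$$
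In all cases $\|tv-t'v'\|\le\sqrt q\,|t-t'|+t'\|v-v'\|\le4\sqrt q\,\|x-x'\|$. This proves (i).

Next let $t=1$ and $J_q(x,u)\le\varepsilon_q$. Each $u_i$ is within $1/(10q)$ of some $w_i\in\{0,1\}$. The entries of $Mw-b$ are integers of modulus at most $\frac1{20q}+\frac15<1$, so $w=v$. Hence
$$S_{\varepsilon_q}(x)\subseteq v+[-\tfrac1{10},\tfrac1{10}]^q.\tag{4.6}$$
On this cube the second derivatives $12u_i^2-12u_i+2$ of the quartic terms are positive, so $J_q(x,\cdot)$ is convex there. Proposition 3.2(ii) gives (ii).

For (iii), note that $\Omega_q'\subseteq\Omega_q$. In an efficient NN, all node values and the amplification of rounding errors are at most $2^{\operatorname{poly}(q)}$. Its output on $\Omega'_q$ can thus be computed within $1/4$ by a Boolean circuit of polynomial size. By (4.6), rounding the output yields $v$ for every $(M,b)\in\mathcal A_q$.

A NAND gate with inputs $v_1,v_2$ and output $v_3$ is described by the equation $v_1+v_2+2v_3-v_4=2$, whose slack variable $v_4\in\{0,1\}$ is uniquely determined. Add an equation fixing the output of the circuit, and pad with zero rows. In this way a uniquely satisfiable circuit becomes an element of some $\mathcal A_q$, and its satisfying assignment is found by circuits of polynomial size.

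By Valiant and Vazirani [22], there is a randomized polynomial-time reduction that keeps unsatisfiable circuits unsatisfiable and makes satisfiable circuits uniquely satisfiable with inverse polynomial probability. Candidate assignments can be checked. Repeating the reduction and fixing the random bits as in [1] therefore gives circuits of polynomial size for satisfiability. ∎

**Remark 4.11.** Theorem 4.7, like [8, Theorem 4.5], does not bound the weights, whereas Proposition 4.10 does. The continuation argument itself needs no large weights. For the ReLU activation, a cube $\mathcal U$ and $K=1$, the projection is exact, and Steps 1, 2, 3 and 5 join copies of $J^{\rm NN}_\delta$ by affine maps with polynomially bounded coefficients.

## 5 Conclusion

For compositional control problems on star-shaped sets of initial states, convexity is not needed to avoid the COD. If continuous near-optimal controls exist robustly, then small NNs represent them, regardless of the number of spurious local minima. The same construction improves the bound of [8] for convex problems.

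These are existence results. The network stores globally optimal controls for $K$ initial states, and computing them may be hard. We do not claim that the exponents of $\varepsilon$ and $\Delta$ are optimal, and $\mathfrak C$ can still grow exponentially with the horizon, as it does in [8]. It remains open whether the required robustness can be obtained, for natural classes of systems, from perturbations of the initial state alone.
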